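# In-Kind Redistribution with Arbitrary Welfare Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the in-kind redistribution problem of Kang and Watt (2024) with no restriction on the shape of the welfare weights. As in their model, consumers have one-dimensional types with a positive density and utility $\theta v(q)-t$, where $v$ is strictly concave. They can turn to a private market, and the planner cannot pay them cash. For any nonnegative integrable weights, an optimal price schedule is the upper envelope of an explicit one-parameter family of schedules, each lowered until it just touches the market schedule. The same family gives the optimal allocation and the value of the problem. The formulas also cover nonlinear market prices and topping up at a surcharge. When the market prices at cost and topping up is impossible, I give an exact test for intervention that allows for corner demand, and I show that the optimal program can have any finite number of separate subsidy brackets.

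*JEL classification:* C61, D47, D63, D82, H42

*Keywords:* in-kind transfers, welfare weights, type-dependent outside options, nonlinear pricing

## 1 Introduction

Need is not always monotone in demand. Among households eligible for housing assistance, a government may care most about those who can afford only the smallest apartments and about large families who require the biggest ones. Every household can also rent privately. Which apartments should the government subsidize, and by how much?

Kang and Watt (2024) develop a model for such questions. A planner offers a price schedule for quality to consumers who may instead buy at cost in a private market. She places weight $\omega(\theta)$ on the utility of type $\theta$ and weight $\alpha$ on profit. Kang and Watt identify $\max\omega>\alpha$ as the condition for intervention, and they derive the optimal mechanism when $\omega$ is increasing or decreasing. Their later paper (Kang and Watt, 2026, Theorem 2) also solves the problem for weights under which it makes no difference whether recipients can top up privately. In each of these solutions the subsidized types form one interval. To my knowledge, no explicit solution has been available for general weights. This paper gives one.

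The first main result concerns *when* the planner should intervene in their model. Theorem 1 gives a necessary and sufficient condition that requires neither continuous weights nor interior demand. It reduces to $\max\omega>\alpha$ when both hold. When some consumers buy nothing or buy the top quality, that inequality is no longer sufficient.

The second and central result concerns *how* she should intervene. For each $\lambda\ge0$, let $T_\lambda$ be the schedule she would choose if consumers could not defect to the market and she gave extra weight $\lambda$ to the highest type. This schedule is found by one scalar maximization for each increment of quality. Let $m(\lambda)$ be the most by which it exceeds the market schedule. Theorem 2 shows that
$$T^*(q)=\sup_{\lambda\ge0}\,[T_\lambda(q)-m(\lambda)]$$
is optimal for every nonnegative integrable $\omega$, and that the participation constraints cost the planner exactly $\int_0^\infty m(\lambda)\,d\lambda$. Theorem 3 gives each consumer's quality and utility. Both theorems allow the market schedule to be nonlinear and allow topping up at a given unit price.

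These formulas have several consequences. In Kang and Watt's model with interior demand and continuous weights, every consumer with $\omega(\theta)>\alpha$ strictly benefits, and every maximal interval of beneficiaries contains such a consumer. Subsidized and unsubsidized intervals can alternate any finite number of times. In the general model, raising the weight of any group weakly lowers the optimal price of every quality.

The method differs from that of Kang and Watt, who follow Amador and Bagwell (2013) in conjecturing Lagrange multipliers and then verifying them. A conjecture of that kind requires knowing where participation binds. I instead bound the welfare of every feasible mechanism from above and show that $T^*$ attains the bound.

The paper belongs to the literature on screening with type-dependent outside options. Maggi and Rodríguez-Clare (1995) and Jullien (2000) use allocations indexed by a constant multiplier, as I do. Jullien gives optimality conditions for more general preferences and constructs the solution under assumptions that exclude bunching. Dworczak and Muir (2024) extend ironing to problems with a *linear* objective, and Kleiner, Moldovanu, and Strack (2021) and Augias and Uhe (2025) treat linear problems through extreme points. Here the objective is strictly concave and bunching is unrestricted.

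Two other debts should be recorded. Pricing each increment separately is the demand-profile approach of Goldman, Leland, and Sibley (1984), Wilson (1993), and Nöldeke and Samuelson (2007). Augias (2026) relates it to the ironing of Myerson (1981) and Toikka (2011). In addition, the max–min form of $T^*$ parallels the max–min formula for isotonic regression (Barlow et al., 1972). What I add is the envelope construction that incorporates the participation constraints, together with the exact formula for their cost.

Section 2 presents the model. Sections 3 and 4 state the main results, Section 5 derives their implications, Section 6 discusses applications, and Section 7 concludes. Appendix A proves the theorems, and Appendix B contains the remaining proofs.

## 2 Model

The model is that of Kang and Watt (2024), with general weights and two extensions of the private market.

### 2.1 Setup

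A unit mass of consumers have private types in $\Theta=[\underline\theta,\overline\theta]\subset(0,\infty)$. Types follow a distribution $F$ with a positive density $f$ on $\Theta$. A consumer of type $\theta$ who receives quality $q\in[0,A]$ and pays $t$ has utility $\theta v(q)-t$. The function $v$ is twice continuously differentiable, with $v'>0$ and $v''<0$. I normalize $v(0)=0$, which affects no constraint and no welfare comparison. Quality costs $c>0$ per unit.

Let $D(p,\theta)$ be the maximizer of $\theta v(q)-pq$ on $[0,A]$, with $D(\infty,\theta)=0$. I write $dv$ for $v'(q)\,dq$ and $a_+$ for $\max\{a,0\}$.

### 2.2 Private Market

Each consumer can buy from a market schedule $P:[0,A]\to\mathbb R_+$, which is continuous and has $P(0)=0$. For any $\theta\ge0$, this option yields
$$U^P(\theta)=\max_{q\in[0,A]}[\theta v(q)-P(q)].$$
A participant in the planner's program can also add quality privately at a unit price $\bar c\in(0,\infty]$. I assume $P(q')-P(q)\le\bar c\,(q'-q)$ for $q'>q$, so that topping up is never cheaper at the margin than the market itself.

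The **baseline model** has $P(q)=cq$ and $\bar c=\infty$. This is the setting of Kang and Watt (2024). The case $P(q)=cq$ and $\bar c=c$ is the topping-up model of Kang and Watt (2026), for which I claim no novelty.

When $P(q)=cq$, write $q^{\rm LF}(\theta)=D(c,\theta)$ and $U^{\rm LF}=U^P$ for the laissez-faire outcome. Define
$$y(q)=\frac{c}{v'(q)},\qquad \underline y=y(0),\qquad \overline y=y(A).$$
Under laissez-faire, types below $\underline y$ buy nothing and types above $\overline y$ buy $A$. Demand is **interior** if $\underline y<\underline\theta$ and $\overline\theta<\overline y$.

### 2.3 Social Planner's Problem

Let $\alpha>0$, and let $\omega:\Theta\to\mathbb R_+$ be any $F$-integrable function. The planner chooses a mechanism $(q,t)$ to maximize
$$W=\int_\Theta\Big\{\omega(\theta)\big[\theta v(q(\theta))-t(\theta)\big]+\alpha\big[t(\theta)-cq(\theta)\big]\Big\}\,dF(\theta).$$
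A mechanism is feasible if, for all $\theta,\theta'\in\Theta$,
$$\theta v(q(\theta))-t(\theta)\ge\theta v(q(\theta'))-t(\theta'),\tag{IC}$$
$$\theta v(q(\theta))-t(\theta)\ge U^P(\theta),\tag{IR}$$
$$t(\theta)\ge0,\tag{LS}$$
$$q(\theta)\ge D(\bar c,\theta).\tag{TU}$$
Constraint (LS) rules out cash transfers. Constraint (TU) says that nobody wishes to top up, and it is vacuous in the baseline model.

## 3 Scope of Optimal Intervention

The first theorem determines when laissez-faire can be improved.

**Theorem 1 (scope of optimal intervention).** *In the baseline model, the planner can strictly improve on laissez-faire if and only if at least one of the following holds:*

*(i) $\omega>\alpha$ on a subset of $(\underline y,\overline y)$ with positive $F$-measure;*

*(ii) $\displaystyle\int_s^{\underline y}\big[\omega(\theta)(\theta-s)-\alpha(\underline y-s)\big]\,dF(\theta)>0$ for some $s\in[0,\underline y)$;*

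*(iii) $\displaystyle\int_{\overline y}^{s}\big[\omega(\theta)(s-\theta)-\alpha(s-\overline y)\big]\,dF(\theta)>0$ for some $s>\overline y$.*

### 3.1 Proof Sketch of Theorem 1

Each condition corresponds to a small program. Under (i), the planner offers a flat discount on a range of qualities, which is Kang and Watt's perturbation. Under (ii), she sells a very low quality below cost to consumers who would otherwise buy nothing. Under (iii), she discounts a quality just below $A$. Appendix A.2 shows that if all three programs fail, then every feasible mechanism does.

### 3.2 Discussion of Theorem 1

With interior demand, the integrals in (ii) and (iii) vanish. If $\omega$ is also continuous, the theorem therefore gives the condition $\max\omega>\alpha$.

At a corner, attracting a consumer requires a first-order distortion, so the test is stricter. Suppose that $\underline y\ge2\overline\theta$ and $\omega\equiv3\alpha/2$. Conditions (i) and (iii) fail because no type lies above $\underline y$, and the integrand in (ii) is negative. Laissez-faire is then optimal although every weight exceeds $\alpha$. Theorem 1 of Kang and Watt (2024) thus needs a qualification such as interior demand, which their 2026 paper assumes.

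## 4 Optimal Mechanisms

This section solves the general model of Section 2. I describe prices first, then allocations, and then the reasoning behind them.

### 4.1 Optimal Prices

Suppose that the increment of quality at $q$ carries the marginal price $s\,v'(q)$, so that types above the cutoff $s$ buy it. The weighted surplus from this increment is $b(s,y(q))\,dv$, where
$$b(s,y)=\int_{\theta>s}\big[\omega(\theta)(\theta-s)+\alpha(s-y)\big]\,dF(\theta).$$
Let $\bar s(q)=\min\{\overline\theta,\bar c/v'(q)\}$. For $\lambda\ge0$, define
$$S_\lambda(q)=\operatorname*{arg\,max}_{0\le s\le\bar s(q)}\big[b(s,y(q))-\lambda s\big],\qquad s_\lambda(q)=\max S_\lambda(q),$$
$$T_\lambda(q)=\int_0^q s_\lambda\,dv,\qquad m(\lambda)=\max_{x\in[0,A]}\big[T_\lambda(x)-P(x)\big].$$

**Theorem 2 (optimal prices and welfare).** *In the model of Section 2, define*
$$T^*(q)=\sup_{\lambda\ge0}\big[T_\lambda(q)-m(\lambda)\big]=\sup_{\lambda\ge0}\ \min_{x\in[0,A]}\Big[P(x)+\int_x^q s_\lambda\,dv\Big].\tag{1}$$
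*Any mechanism $(q^*,t^*)$ in which each type buys a most preferred quality at the prices $T^*$ is feasible and optimal. The optimal allocation is unique up to a null set, and the value of the problem is*
$$W^*=\overline W-\int_0^\infty m(\lambda)\,d\lambda,\qquad\text{where }\ \overline W=\int_0^A b(s_0(q),y(q))\,dv.\tag{2}$$

The optimal allocation determines payments up to a constant, and the objective determines that constant unless $\mathbf E[\omega]=\alpha$. From now on, the optimal mechanism means the one given by $T^*$. Three features of Theorem 2 are worth noting.

(i) *The private market enters only through $m$.* The schedules $T_\lambda$ do not depend on $P$. A change in the market schedule only shifts each of them vertically.

(ii) *One formula produces all the components of the program.* Qualities with $T^*=0$ are free, those with $0<T^*<P$ are discounted, and those with $T^*=P$ sell at the market price.

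(iii) *The integral of $m$ is the cost of market access.* When $\bar c=\infty$, $\overline W$ is the value for a planner who can close the market. To see this, take $P=\overline\theta v$, for which $U^P=0$ on $\Theta$ and $m\equiv0$.

### 4.2 Optimal Allocations

For $\theta\in[0,\overline\theta]$, let $U_\lambda(\theta)$ be the utility of type $\theta$ under $T_\lambda$, and let $q_\lambda(\theta)$ be an optimal choice. Types below $\underline\theta$ have no mass and serve only to keep track of (LS). Define
$$\theta_\lambda=\min\operatorname*{arg\,max}_{\theta\in[0,\overline\theta]}\big[U^P(\theta)-U_\lambda(\theta)\big],\qquad \Lambda(\theta)=\inf\{\lambda\ge0:\theta_\lambda\le\theta\}.$$
Thus $\theta_\lambda$ is the lowest of the types who lose most when $T_\lambda$ replaces the market.

Let $U^*$ denote utility under $T^*$, and let $\mathcal B=\{\theta\in\Theta:U^*(\theta)>U^P(\theta)\}$ be the set of beneficiaries. A **bracket** is a connected component of $\mathcal B$.

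**Theorem 3 (optimal allocations and utilities).** *In the model of Section 2, $m(\lambda)=U^P(\theta_\lambda)-U_\lambda(\theta_\lambda)$ for every $\lambda\ge0$, and*
$$U^*(\theta)=\min_{\lambda\ge0}\big[U_\lambda(\theta)+m(\lambda)\big]\qquad\text{for every }\theta\in\Theta.\tag{3}$$
*For almost every $\theta\in\Theta$, the minimum is attained at $\Lambda(\theta)$ and*
$$q^*(\theta)=q_{\Lambda(\theta)}(\theta).\tag{4}$$
*The function $\Lambda$ is nonincreasing and is constant on each bracket. Almost every type outside $\mathcal B$ receives the bundle he would buy in the market.*

To compare this with earlier solutions, define
$$\ell(s)=\int_{\theta>s}[\alpha-\omega(\theta)]\,dF(\theta).$$
In the baseline model, $q_\lambda$ is the allocation obtained by ironing the virtual type $\theta+[\lambda-\ell(\theta)]/[\alpha f(\theta)]$, with a point mass added at $\underline\theta$ if $\lambda>\alpha-\mathbf E[\omega]$. When $\mu=\lambda+\mathbf E[\omega]-\alpha$ is nonnegative, this is the allocation that Theorem 2 of Kang and Watt (2024) indexes by $\mu$. Monotone weights call for one such allocation on one bracket. Theorem 3 locates every bracket and identifies the allocation on each. The proofs do not use this comparison.

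### 4.3 Intuition for the Characterization

Since $T_\lambda$ exceeds the market schedule by $m(\lambda)$ somewhere, any feasible schedule must undercut its marginal prices by at least $m(\lambda)$ in total. Cutting a marginal price just below its level in $T_\lambda$ costs $\lambda$ per unit. Adding these losses over $\lambda$ gives the lower bound $\int m(\lambda)\,d\lambda$ on the cost of participation.

The envelope $T^*$ meets all these requirements at once with no waste. Its marginal prices lie weakly below those of $T_\lambda$ up to a quality where $T_\lambda-P$ peaks, and weakly above them afterward. Its total undercutting of $T_\lambda$ is therefore exactly $m(\lambda)$, for every $\lambda$.

## 5 Economic Implications

I now use the theorems to study who benefits, when the good is free, how prices respond to priorities, and how much enforcement against topping up is needed. The proofs are in Appendix B.

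### 5.1 Who Benefits?

The next result sharpens the condition $\max\omega>\alpha$ into a statement about each consumer.

**Proposition 1 (beneficiaries).** *Consider the baseline model with interior demand, continuous $\omega$, and $\max\omega>\alpha$.*

*(i) A type $\theta\in\Theta$ lies outside $\mathcal B$ if and only if $\ell(\theta)\ge0$ and $\theta$ maximizes $U^{\rm LF}-U_{\ell(\theta)}$ on $[0,\overline\theta]$.*

*(ii) Every type with $\omega(\theta)>\alpha$ lies in $\mathcal B$.*

*(iii) Every bracket contains a type with $\omega(\theta)>\alpha$. Hence there are at most as many brackets as connected components of $\{\omega>\alpha\}$.*

The bound in (iii) is attained for every finite number of components.

**Example 1.** In the baseline model, let $F$ be uniform on $[2,3]$, and let $c=\alpha=1$, $A=12$, and $v(q)=\sqrt{1+2q}-1$. For a positive integer $k$, let
$$\omega(\theta)=1-\frac1\pi-\frac12\cos(2\pi k\theta).$$
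Then $\mathcal B=\{\theta\in\Theta:\cos(2\pi k\theta)<0\}$. The optimal program has $k$ brackets, which alternate with $k+1$ intervals of private consumption.

### 5.2 When Is the Good Provided for Free?

Let $\lambda_0=\alpha-\mathbf E[\omega]$. When $\lambda_0\ge0$, put $x_0=\lim_{\theta\downarrow\underline\theta}q_{\lambda_0}(\theta)$ and
$$\rho=\min_{\theta\in\Theta}\Big[\underline\theta v(x_0)+\int_{\underline\theta}^\theta v(q_{\lambda_0}(\tau))\,d\tau-U^{\rm LF}(\theta)\Big].$$

**Proposition 2 (free public option).** *Consider the baseline model with interior demand. If $\mathbf E[\omega]>\alpha$, or if $\mathbf E[\omega]\le\alpha$ and $\rho<0$, then a positive mass of consumers receive a positive quality for free. If $\mathbf E[\omega]\le\alpha$ and $\rho>0$, then almost every consumer pays a positive price.*

The inequality $\rho<0$ says that some consumer would reject the allocation $q_{\lambda_0}$ even if its lowest quality were free. Apart from the boundary case $\rho=0$, which it does not cover, the result extends Proposition 3 of Kang and Watt (2024) to arbitrary weights.

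### 5.3 How Do Priorities and Budget Affect Prices?

**Proposition 3 (comparative statics).** *In the model of Section 2, let $T^*$ and $\tilde T^*$ be the schedules (1) for $(\omega,\alpha)$ and $(\tilde\omega,\tilde\alpha)$. If $\tilde\omega/\tilde\alpha\ge\omega/\alpha$ pointwise, then $\tilde T^*\le T^*$ pointwise.*

Holding $\alpha$ fixed, greater concern for one group therefore never harms another. A higher opportunity cost of funds weakly raises every price and weakly shrinks the set of beneficiaries. Allocations are less well behaved: Kang and Watt (2026) show that, without topping up, higher weights can lower the consumption of some types.

### 5.4 How Strictly Must Topping Up Be Prevented?

With interior demand, continuous weights, and $\bar c=c$, Kang and Watt (2026, Theorem 1) show that the planner intervenes if and only if some upper-tail average of $\omega$ exceeds $\alpha$. Any surcharge restores the weaker condition.

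**Proposition 4 (topping up at a surcharge).** *Suppose that $P(q)=cq$, demand is interior, and $\omega$ is continuous. For every $\bar c>c$, the planner can strictly improve on laissez-faire if and only if $\max\omega>\alpha$.*

The size of the gain depends on the surcharge, and (2) gives the planner's value at each $\bar c$.

## 6 Discussion

**Housing.** Suppose that the assumptions of Proposition 1 hold and that priority is U-shaped in demand, as in the opening example. The optimal program then has at most two brackets, and each contains an end of the type space. If priority is instead single-peaked, there is one bracket, and it contains the peak. Part (i) of the proposition determines whether any given household is left to the market.

**Reform of an existing tariff.** Kang and Watt (2024) observe that (IR) can be read as a requirement that a reform harm nobody, and they suggest pursuing that reading. Willig (1978) and Wilson (1993) study such a requirement for reforms of a uniform price. Taking $P$ to be the incumbent tariff, Theorem 2 gives the best reform under the preferences assumed here, whether or not that tariff is linear. The case $\omega\equiv0$ describes a profit-maximizing seller who must match an existing menu.

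## 7 Concluding Remarks

Kang and Watt's problem has an explicit solution for every nonnegative integrable weight function. The planner prices increments of quality as though consumers could not leave, lowers each resulting schedule until it fits under the market schedule, and takes the upper envelope.

The analysis keeps one-dimensional types, multiplicative preferences, and a market schedule that does not respond to the program. It also assumes that the planner bears the same unit cost for every consumer. I do not address equilibrium price effects or a planner who is less efficient than the market.

## Appendix A: Derivation of Main Results

### A.1 Preliminary Analysis

Extend $F$ by $0$ below $\Theta$ and by $1$ above it. Then
$$b(s,y)=\int\omega(\theta)(\theta-s)_+\,dF(\theta)+\alpha(s-y)[1-F(s)].$$
This function is continuous, and it is absolutely continuous in $s$. Wherever $F$ is differentiable,
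$$\partial_sb(s,y)=\ell(s)+\alpha(y-s)F'(s).\tag{A.1}$$
At $s=y$ the derivative always exists and equals $\ell(y)$, because $F$ is continuous.

Call $T:[0,A]\to\mathbb R$ **admissible** if $T(0)=0$ and, for each $q$, there is a cutoff $s(q)\in[0,\bar s(q)]$ such that
$$T(z)\ge T(q)+s(q)[v(z)-v(q)]\qquad\text{for all }z\in[0,A].\tag{A.2}$$
Condition (A.2) says that $s(q)$ is a subgradient of $T\circ v^{-1}$ at $v(q)$. Admissibility is therefore equivalent to $T(q)=\int_0^qs\,dv$ with $s$ nondecreasing and $0\le s\le\bar s$.

Under such a schedule, type $\theta$ obtains $\int_0^x(\theta-s)\,dv$ from quality $x$. His maximal utility is $\int_0^A(\theta-s)_+\,dv$, and any optimal choice $x$ satisfies
$$s(z)\le\theta\ \text{ for }z<x,\qquad s(z)\ge\theta\ \text{ for }z>x.\tag{A.3}$$
Optimal choices are thus nondecreasing in type, and utility has derivative $v(x)$ at almost every type.

**Claim 1.** *(a) If $T\le P$ is admissible with cutoffs $s$, then letting consumers choose from $T$ gives a feasible mechanism with welfare*
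$$W(T)=\int_0^Ab(s(q),y(q))\,dv.\tag{A.4}$$
*(b) Every feasible mechanism arises in this way.*

*Proof.* (a) Constraints (IC), (IR), and (LS) hold because consumers choose freely and $0\le T\le P$. For $z>q(\theta)$, (A.3) gives $\theta v'(z)\le s(z)v'(z)\le\bar c$, which implies (TU). The contribution of type $\theta$ to welfare is
$$\int_0^{q(\theta)}\big[\omega(\theta)(\theta-s(z))+\alpha(s(z)-y(z))\big]\,dv(z).$$
By (A.3) and the continuity of $F$, the sets $\{z<q(\theta)\}$ and $\{s(z)<\theta\}$ differ by a null set of pairs $(\theta,z)$. Fubini's theorem gives (A.4).

(b) Pool the bundles of the mechanism with the market bundles $(q,P(q))$. For $\theta\in[0,\overline\theta]$, let $U(\theta)$ be the supremum of type $\theta$'s utility over this pool. The function $U$ is continuous and nonnegative, and $U(0)=0$ by (LS). On $\Theta$ it equals utility in the mechanism, by (IC) and (IR). Define
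$$T(q)=\max_{\theta\in[0,\overline\theta]}[\theta v(q)-U(\theta)],$$
and let $s(q)$ be the smallest maximizer. Then $T(0)=0$ and (A.2) holds.

The definition of $U$ gives $T\le P$ and $T(q(\theta))\le t(\theta)$. The definition of $T$ gives $\theta v(z)-T(z)\le U(\theta)$ for all $z$. Hence $T(q(\theta))=t(\theta)$, and $q(\theta)$ is optimal for $\theta$ under $T$.

It remains to show that $s(q)\le\bar c/v'(q)$. The supremum defining $U(\theta)$ is unchanged if it is restricted to qualities of at least $D(\bar c,\theta)$. For $\theta\in\Theta$, this follows from (TU). For $\theta<\underline\theta$, every bundle of the mechanism meets the restriction, and so does the type's best market bundle, by the assumption on $P$. Therefore
$$U(\theta')-U(\theta)\ge(\theta'-\theta)\,v(D(\bar c,\theta))\qquad\text{for }\theta'>\theta.$$
If $\theta\ge\bar c/v'(q)$, then $D(\bar c,\theta)\ge q$. So $\theta v(q)-U(\theta)$ is nonincreasing on that range, which proves the bound. ∎

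The calculation leading to (A.4) does not use the bound $s\le\bar s$. It therefore also gives laissez-faire welfare, with $s=y$.

**Claim 2.** *(a) Let $q<q'$, $s\in S_\lambda(q)$, and $s'\in S_\lambda(q')$. If $s'<s$, then $F(s')=F(s)$ and $s\in S_\lambda(q')$. In particular, $s_\lambda$ is nondecreasing and $T_\lambda$ is admissible.*

*(b) For each $q$, the correspondence $\lambda\mapsto S_\lambda(q)$ has a closed graph. The cutoff $s_\lambda(q)$ is nonincreasing and left-continuous in $\lambda$, and it is zero for $\lambda>\bar\lambda:=\alpha(1+\overline y/\underline\theta)$.*

*Proof.* (a) Since $\bar s$ is nondecreasing, both cutoffs are feasible at both qualities. Writing $\phi(s,q)=b(s,y(q))-\lambda s$, we have
$$\phi(s,q')-\phi(s',q')=\big[\phi(s,q)-\phi(s',q)\big]+\alpha\big[y(q')-y(q)\big]\big[F(s)-F(s')\big].$$
The left side is nonpositive and both terms on the right are nonnegative. All three therefore vanish, and $y(q')>y(q)$ gives $F(s)=F(s')$.

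(b) The graph is closed because $b$ is continuous. Adding the optimality inequalities for $\lambda<\lambda'$ gives $(\lambda'-\lambda)(s_\lambda-s_{\lambda'})\ge0$. If $\lambda_n\uparrow\lambda$, then $s_{\lambda_n}(q)$ decreases to an element of $S_\lambda(q)$ that is at least $s_\lambda(q)$, and hence to $s_\lambda(q)$ itself. Finally, $\omega\ge0$ and $F(s)\le s/\underline\theta$ imply that, for $y\le\overline y$,
$$b(s,y)-b(0,y)\le\alpha s+\alpha yF(s)\le\bar\lambda s.\qquad∎$$

Because it is left-continuous in $\lambda$ and monotone in $q$, the function $s_\lambda(q)$ is jointly measurable.

**Claim 3.** *For every $q$ and every $s\in[0,\bar s(q)]$,*
$$b(s_0(q),y(q))-b(s,y(q))\ge\int_0^\infty\big(s_\lambda(q)-s\big)_+\,d\lambda.$$
*Equality holds if $s\in S_L(q)$ for some $L\ge0$.*

*Proof.* Suppress $q$ and $y(q)$, and let $V(\lambda)=b(s_\lambda)-\lambda s_\lambda$. This function is convex and Lipschitz, with subgradient $-s_\lambda$. Hence $V(0)-V(L)=\int_0^Ls_\lambda\,d\lambda$, and for every $L\ge0$,
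$$V(0)-b(s)=\int_0^L(s_\lambda-s)\,d\lambda+\big[V(L)-b(s)+Ls\big].$$
The last term is nonnegative, and it is zero if $s\in S_L$. Since $s_\lambda$ is nonincreasing in $\lambda$, the supremum of the integral over $L$ is $\int_0^\infty(s_\lambda-s)_+\,d\lambda$. Both assertions follow. ∎

### A.2 Proof of Theorem 1

**Sufficiency.** Adding bundles with nonnegative prices to the market menu gives a feasible mechanism. Each consumer who switches adds $\omega(\theta)$ times his gain, plus $\alpha$ times the profit on his bundle. In each case below, gains and profits per consumer are uniformly $O(\delta)$ as $\varepsilon\downarrow0$, so dominated convergence applies.

Under (i), there is an interval $[a,a']\subset(\underline y,\overline y)$ with $\int_a^{a'}(\omega-\alpha)\,dF>0$. Offer each $q\in[q^{\rm LF}(a),q^{\rm LF}(a')]$ at the price $cq-\varepsilon$, and put $\delta=\varepsilon$. Types in $[a,a']$ gain $\varepsilon$, any other fixed type declines for small $\varepsilon$, and each sale loses $\varepsilon$. The change in welfare divided by $\delta$ tends to $\int_a^{a'}(\omega-\alpha)\,dF$.

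Under (ii), put $\delta=v(\varepsilon)$ and offer quality $\varepsilon$ at the price $s\delta$. A type $\theta\le\underline y$ gains $(\theta-s)\delta$ by accepting, and any fixed type above $\underline y$ declines for small $\varepsilon$. Profit per sale is $(s-\underline y+o(1))\delta$. The change in welfare divided by $\delta$ tends to the integral in (ii).

Under (iii), put $\delta=v(A)-v(A-\varepsilon)$ and offer quality $A-\varepsilon$ at the price $cA-s\delta$. A type $\theta\ge\overline y$ gains $(s-\theta)\delta$ by accepting, and any fixed type below $\overline y$ declines for small $\varepsilon$. Profit per sale is $(\overline y-s+o(1))\delta$. The change in welfare divided by $\delta$ tends to the integral in (iii).

**Necessity.** Suppose that all three conditions fail. For $s\ge0$ and $y\in[\underline y,\overline y]$, direct calculation gives
$$b(s,y)-b(y,y)-\ell(y)(s-y)=\int_{\min\{s,y\}}^{\max\{s,y\}}\big[\omega(\theta)|\theta-s|-\alpha|y-s|\big]\,dF(\theta).$$
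The part of this integral over $[\underline y,\overline y]$ is nonpositive because (i) fails. Any remaining part is at most the integral in (ii) or (iii). Thus the whole expression is nonpositive.

Let $g(q)=\ell(y(q))$. This function is continuous, and it is nonincreasing because (i) fails. Dividing the integral in (iii) by $s$ and letting $s\to\infty$ shows that $g(A)\ge0$. For any admissible $T$ with $T(q)\le cq$, (A.4) and integration by parts give
$$W(T)-W^{\rm LF}\le\int_0^Ag(q)[T'(q)-c]\,dq=g(A)[T(A)-cA]+\int_0^A[T(q)-cq]\,d(-g)(q)\le0.$$
By Claim 1(b), laissez-faire is optimal. ∎

### A.3 Proof of Theorem 2

Write $\hat T_\lambda=T_\lambda-m(\lambda)$, so that $\hat T_\lambda\le P$. Call $x$ a **touching point** of $\lambda$ if $\hat T_\lambda(x)=P(x)$. Every $\lambda$ has one.

**Bounding welfare.** Let $T\le P$ be admissible with cutoffs $s$. If $x$ is a touching point of $\lambda$, then
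$$\int_0^A(s_\lambda-s)_+\,dv\ge T_\lambda(x)-T(x)\ge T_\lambda(x)-P(x)=m(\lambda).$$
Combining this with (A.4), Claim 3, and Tonelli's theorem yields
$$\overline W-W(T)\ \ge\ \int_0^\infty\!\!\int_0^A(s_\lambda-s)_+\,dv\,d\lambda\ \ge\ \int_0^\infty m(\lambda)\,d\lambda.\tag{A.5}$$
By Claim 1(b), this bound applies to every feasible mechanism.

**Verifying feasibility.** Clearly $T^*\le P$. For $\lambda>\bar\lambda$ we have $\hat T_\lambda\equiv0$, so $T^*(0)=0$.

Fix $q$, and choose $\lambda_n\in[0,\bar\lambda+1]$ with $\hat T_{\lambda_n}(q)\to T^*(q)$. Along a subsequence, $\lambda_n$ converges to some $L$ and $s_{\lambda_n}(q)$ converges to some $s^*(q)$. By Claim 2(b), $s^*(q)\in S_L(q)$. For every $z$,
$$T^*(z)\ge\hat T_{\lambda_n}(z)\ge\hat T_{\lambda_n}(q)+s_{\lambda_n}(q)[v(z)-v(q)].$$
Taking limits gives (A.2). Thus $T^*$ is admissible with cutoffs $s^*$, and Claim 1(a) gives feasibility.

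**Attaining the bound.** Each $s^*(q)$ belongs to some $S_L(q)$. By Claim 3, the first inequality in (A.5) is an equality for $T^*$.

For the second inequality, fix $\lambda$ and a touching point $x$. For any $\kappa\ge0$, the difference $\hat T_\kappa-\hat T_\lambda$ is nonpositive at $x$. By Claim 2(b), it is nondecreasing if $\kappa\le\lambda$ and nonincreasing if $\kappa\ge\lambda$. Therefore
$$\hat T_\kappa\le\hat T_\lambda\ \text{ on }[0,x]\ \text{ if }\kappa\le\lambda,\qquad \hat T_\kappa\le\hat T_\lambda\ \text{ on }[x,A]\ \text{ if }\kappa\ge\lambda.\tag{A.6}$$
On $[0,x]$ it follows that $T^*-\hat T_\lambda=\sup_{\kappa\ge\lambda}(\hat T_\kappa-\hat T_\lambda)$, which is nonincreasing. On $[x,A]$ it follows that $T^*-\hat T_\lambda=\sup_{\kappa\le\lambda}(\hat T_\kappa-\hat T_\lambda)$, which is nondecreasing. Hence $s^*\le s_\lambda$ almost everywhere on $[0,x]$, and $s^*\ge s_\lambda$ almost everywhere on $[x,A]$. Since $T^*(x)=P(x)$,
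$$\int_0^A(s_\lambda-s^*)_+\,dv=T_\lambda(x)-T^*(x)=m(\lambda).$$
So $T^*$ attains the bound (A.5). This proves optimality and (2).

**Uniqueness.** The argument is that of Kang and Watt (2024). The constraints are linear in $(v\circ q,t)$, and $v^{-1}$ is strictly convex. If two optimal allocations differed on a set of positive measure, then averaging the two mechanisms in these variables would strictly raise welfare. ∎

### A.4 Proof of Theorem 3

Write $\hat U_\lambda=U_\lambda+m(\lambda)$ for utility under $\hat T_\lambda$. Since $\hat T_\lambda\le T^*\le P$, we have $\hat U_\lambda\ge U^*\ge U^P$.

**Indifferent types.** If $x$ is a touching point of $\lambda$, then type $s_\lambda(x)$ optimally chooses $x$ under $T_\lambda$, by (A.2). For this type, $\hat U_\lambda=U^P$. Hence $m(\lambda)=\max_{[0,\overline\theta]}(U^P-U_\lambda)$, as claimed.

Conversely, suppose that $\hat U_\lambda(\theta)=U^P(\theta)$ and that $x$ is optimal for $\theta$ in the market. Then
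$$\hat U_\lambda(\theta)\ge\theta v(x)-\hat T_\lambda(x)\ge\theta v(x)-P(x)=\hat U_\lambda(\theta).\tag{A.7}$$
So $x$ is a touching point of $\lambda$, and it is optimal for $\theta$ under $T_\lambda$.

Since $U_\lambda(\theta)=\int_0^A(\theta-s_\lambda)_+\,dv$, the difference $U_\kappa-U_\lambda$ is nondecreasing in $\theta$ for $\kappa>\lambda$. Consequently $\theta_\lambda$ is nonincreasing in $\lambda$. It equals $0$ for $\lambda>\bar\lambda$, so $\Lambda$ is finite.

**Continuity of choices.** Call $\theta\in(\underline\theta,\overline\theta)$ **regular** if $F'(\theta)$ exists and is positive. Almost every type is regular. I claim that for regular $\theta$ the choice $q_\lambda(\theta)$ is unique and continuous in $\lambda$.

Let $\lambda_n\to\lambda$, and let $x_n\to x$ be optimal choices of $\theta$ under $T_{\lambda_n}$. Suppose that $x'\ne x$ is optimal under $T_\lambda$, and let $J$ be the open interval between $x$ and $x'$. By (A.3) and the closed graph property, for each $z\in J$ the set $S_\lambda(z)$ contains a point weakly above $\theta$ and a point weakly below $\theta$.

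If $s_\lambda(z)>\theta$ for some $z\in J$, then comparison with a larger $z'\in J$ contradicts Claim 2(a), because $F(s_\lambda(z))>F(\theta)$. Thus $s_\lambda=\theta$ on $J$. Moreover, $\theta<\bar s(z)$ on $J$, because $J$ is open and $\bar c/v'$ is strictly increasing or infinite. By (A.1), the first-order condition
$$\ell(\theta)+\alpha[y(z)-\theta]F'(\theta)=\lambda$$
holds for every $z\in J$. This is impossible, since $y$ is strictly increasing.

This proves continuity, and constant sequences give uniqueness. By (A.3) and Claim 2(b), $q_\lambda(\theta)$ is also nondecreasing in $\lambda$.

**Lower semicontinuity of utilities.** For $\theta\in\Theta$,
$$\hat U_\lambda(\theta)=\max_{\tau\in[0,\overline\theta]}\big[U^P(\tau)+U_\lambda(\theta)-U_\lambda(\tau)\big].$$
If $\tau\in\Theta$, then $U_\lambda(\theta)-U_\lambda(\tau)=\int_\tau^\theta v(q_\lambda(r))\,dr$ is continuous in $\lambda$, by dominated convergence. If $\tau<\underline\theta$, split this difference at $\underline\theta$. The additional term $U_\lambda(\underline\theta)-U_\lambda(\tau)$ is nondecreasing and left-continuous in $\lambda$, and hence lower semicontinuous. So $\hat U_\lambda(\theta)$ is lower semicontinuous in $\lambda$. It is constant for $\lambda>\bar\lambda$, so it attains its infimum.

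**Identifying the choice.** Fix a regular $\theta$, and put $\lambda=\Lambda(\theta)$ and $x=q_\lambda(\theta)$. For any $\mu\ge0$, (A.7) provides a touching point of $\mu$ that is optimal for $\theta_\mu$ under $T_\mu$. This point is at most $q_\mu(\theta)$ if $\theta_\mu\le\theta$, and at least $q_\mu(\theta)$ if $\theta_\mu>\theta$. By (A.6),
$$\theta v(q_\mu(\theta))-\hat T_\kappa(q_\mu(\theta))\ge\hat U_\mu(\theta)\tag{A.8}$$
for all $\kappa\ge\mu$ in the first case, and for all $\kappa\le\mu$ in the second.

Given $\kappa>\lambda$, let $\mu\to\lambda$ through values with $\theta_\mu\le\theta$. Given $\kappa<\lambda$, let $\mu\uparrow\lambda$, noting that $\theta_\mu>\theta$ for every $\mu<\lambda$. In both cases, (A.8) and the two continuity properties give
$$\theta v(x)-\hat T_\kappa(x)\ge\hat U_\lambda(\theta).$$
For $\kappa=\lambda$ this holds with equality. Taking the infimum over $\kappa$, we obtain
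$$U^*(\theta)\ge\theta v(x)-T^*(x)\ge\hat U_\lambda(\theta)\ge\min_{\mu\ge0}\hat U_\mu(\theta)\ge U^*(\theta).$$
Thus (3) holds at $\theta$, its minimum is attained at $\Lambda(\theta)$, and $x$ is optimal under $T^*$. Because $\hat T_\lambda\le T^*$ and $\hat U_\lambda(\theta)=U^*(\theta)$, every optimal choice under $T^*$ is also optimal under $T_\lambda$. Uniqueness then gives (4). Both sides of (3) are Lipschitz in $\theta$, so (3) extends to all of $\Theta$.

**Brackets.** The function $\Lambda$ is nonincreasing by definition. Suppose that $\theta<\theta'$ and $\Lambda(\theta')<\Lambda(\theta)$. Then some $\lambda<\Lambda(\theta)$ has $\theta<\theta_\lambda\le\theta'$. At $\theta_\lambda$ we have $U^*\le\hat U_\lambda=U^P$, so $\theta$ and $\theta'$ are not in the same bracket.

Finally, the Lipschitz function $U^*-U^P$ vanishes on $\Theta\setminus\mathcal B$, so its derivative vanishes almost everywhere there. Qualities, and hence payments, agree with the market's at almost all those types. ∎

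## Appendix B: Additional Proofs

### B.1 Proof of Proposition 1

(i) If the condition holds, then $U^*(\theta)\le\hat U_{\ell(\theta)}(\theta)=U^{\rm LF}(\theta)$.

Conversely, let $\theta\notin\mathcal B$. By (3), $\hat U_\lambda(\theta)=U^{\rm LF}(\theta)$ for some $\lambda\ge0$, so $\theta$ maximizes $U^{\rm LF}-U_\lambda$. By (A.7), the interior quality $x=q^{\rm LF}(\theta)$ maximizes $T_\lambda(q)-cq$. The one-sided first-order conditions give $s_\lambda(x-)\ge y(x)\ge s_\lambda(x+)$. Since $s_\lambda$ is nondecreasing, $s_\lambda(x)=y(x)=\theta$.

Thus $s=\theta$ maximizes $b(s,\theta)-\lambda s$ on $[0,\overline\theta]$. The derivative there is $\ell(\theta)-\lambda$. If $\theta<\overline\theta$, this gives $\lambda=\ell(\theta)$. If $\theta=\overline\theta$, it gives $\lambda\le\ell(\overline\theta)=0$, so again $\lambda=\ell(\theta)$.

(ii) Suppose that $\theta\notin\mathcal B$ and $\omega(\theta)>\alpha$. Take $\lambda=\ell(\theta)$ and $x$ as in (i). The function $\ell$ is strictly increasing on a neighborhood of $\theta$ in $\Theta$. By (A.1), the derivative of $b(s,y(z))-\lambda s$ is
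$$\ell(s)-\ell(\theta)+\alpha[y(z)-s]f(s)$$
for almost every $s$, and also at $s=y(z)$.

If $\theta<\overline\theta$, take any $z$ slightly above $x$. The derivative is positive for $s\in(\theta,y(z)]$. Since $s_\lambda(z)\ge s_\lambda(x)=\theta$, it follows that $s_\lambda(z)>y(z)$. So $T_\lambda(q)-cq$ is strictly increasing just to the right of $x$, a contradiction.

If $\theta=\overline\theta$, take any $z$ slightly below $x$. The derivative is negative for $s\in[y(z),\overline\theta)$, so $s_\lambda(z)<y(z)$. Then $T_\lambda(q)-cq$ is strictly decreasing just to the left of $x$, again a contradiction.

(iii) Suppose that $\omega\le\alpha$ on a bracket $I$. Then $I\ne\Theta$. Give each type in the closure $\bar I$ his laissez-faire bundle, and leave all other bundles unchanged.

Constraints (IR) and (LS) still hold, and (IR) implies that nobody envies a laissez-faire bundle. It remains to check that $\theta\in\bar I$ does not envy $\theta'\notin\bar I$. Let $e$ be the endpoint of $I$ nearest to $\theta'$, so that $e\notin\mathcal B$. The function
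$$\tau\mapsto U^{\rm LF}(\tau)-\big[\tau v(q^*(\theta'))-t^*(\theta')\big]$$
is convex. It is nonpositive at $\theta'$ by (IR) and nonnegative at $e$ by (IC). Hence it is nonnegative at $\theta$, and the new mechanism is feasible.

Write the welfare integrand as $(\omega-\alpha)U+\alpha[\theta v(q)-cq]$. On $I$, the change weakly raises both terms. The function $U^*-U^{\rm LF}$ is positive on $I$ and vanishes at an endpoint, so $q^*\ne q^{\rm LF}$ on a subset of $I$ with positive measure. There the second term strictly rises, contradicting optimality.

By (ii), each component of $\{\omega>\alpha\}$ lies within a single bracket. The bound on the number of brackets follows. ∎

### B.2 Verification of Example 1

Here $y(q)=1+v(q)$ ranges over $[1,5]$, so demand is interior and $v(q^{\rm LF}(\theta))=\theta-1$. The weights are positive, and $1<\max\omega<2$. On $\Theta$,
$$\ell(\theta)=\frac{3-\theta}{\pi}-\frac{\sin(2\pi k\theta)}{4\pi k}.$$
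This lies in $[0,1/\pi]$, because the sine is nonnegative on $[2,2+\frac1{2k}]$, nonpositive on $[3-\frac1{2k},3]$, and at most $1$ in absolute value.

Fix $\lambda\in[0,1/\pi]$. The derivative of $b(s,y)-\lambda s$ is $1/\pi-\lambda\ge0$ on $(0,2)$. On $(2,3)$ it is $\ell(s)-\lambda+y-s$, which is strictly decreasing. Hence $U_\lambda=0$ on $[0,2]$, and
$$v(q_\lambda(\theta))=\theta-1+\lambda-\ell(\theta)\qquad\text{for }\theta\in(2,3).$$
So $U^{\rm LF}-U_\lambda$ is nondecreasing on $[0,2]$ and has derivative $\ell-\lambda$ on $(2,3)$. Let $G(\tau)=\int_2^\tau\ell(r)\,dr$. By Proposition 1(i), $\theta\notin\mathcal B$ exactly when the tangent to $G$ at $\theta$ lies weakly above $G$ on $\Theta$.

The cosine is negative on the open intervals $I_j$ with centers $a_j=2+(j-\frac12)/k$ and radius $1/(4k)$, for $j=1,\dots,k$. Outside these intervals, $\ell'<0$. Within $I_j$,
$$\ell(a_j+u)-\ell(a_j)=\frac{\sin(2\pi ku)}{4\pi k}-\frac u\pi.$$
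This expression is odd in $u$, vanishes at $u=\pm1/(4k)$, and is positive for $0<u<1/(4k)$. So on $I_j$ the function $G$ lies strictly below its chord, and the chord is tangent to $G$ at both ends. Replacing $G$ by these chords gives a differentiable concave majorant. The tangent condition therefore holds exactly outside $\bigcup_jI_j$. ∎

### B.3 Proof of Proposition 2

On $[0,\underline\theta]$, the function $b(s,y)-\lambda s$ has slope $\lambda_0-\lambda$. This has two consequences.

(a) If $\lambda_0\ge0$, then $s_{\lambda_0}\ge\underline\theta$, so $U_{\lambda_0}=0$ on $[0,\underline\theta]$. Since $x_0$ is optimal for $\underline\theta$, we have $T_{\lambda_0}(x_0)=\underline\theta v(x_0)$. By Theorem 3, $\rho=\underline\theta v(x_0)-m(\lambda_0)=\hat T_{\lambda_0}(x_0)$.

(b) If $\lambda_1\ge0$ and $\lambda_1>\lambda_0$, then uniform continuity of $b$ gives an $\eta\in(0,\overline\theta-\underline\theta)$ with the following property. For every $\lambda\ge\lambda_1$ and every quality, each cutoff in $(0,\underline\theta+\eta]$ is strictly worse than the cutoff $0$. For these $\lambda$, types in $[0,\underline\theta+\eta]$ pay nothing under $T_\lambda$, and $U_\lambda$ is linear on that interval.

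**Free provision.** It suffices to find $\lambda_1$ as in (b) such that $\Lambda\ge\lambda_1$ on $[\underline\theta,\underline\theta+\eta)$. By Theorem 3, almost every type in that interval then pays $\hat T_{\Lambda(\theta)}(q^*(\theta))\le0$, and hence pays zero. His quality is positive because $U^{\rm LF}>0$ on $\Theta$.

If $\mathbf E[\omega]>\alpha$, take $\lambda_1=0$. Otherwise, suppose that $\rho<0$, and let $\theta'$ attain the minimum defining $\rho$. For any regular $\theta$,
$$U_\lambda(\theta')\le\theta v(q_\lambda(\theta))+\int_\theta^{\theta'}v(q_\lambda(\tau))\,d\tau.$$
The right side is continuous in $\lambda$. At $\lambda_0$ it is less than $U^{\rm LF}(\theta')$ if $\theta$ is close enough to $\underline\theta$. Hence $m(\lambda_1)>0$ for some $\lambda_1>\lambda_0$.

The function $U^{\rm LF}-U_{\lambda_1}$ is convex on $[0,\underline\theta+\eta]$ and vanishes at $0$. It therefore cannot attain its positive maximum below $\underline\theta+\eta$. Thus $\theta_\lambda\ge\underline\theta+\eta$ for every $\lambda\le\lambda_1$, which gives the required bound on $\Lambda$.

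**Positive prices.** Let $\lambda_0\ge0$ and $\rho>0$, and suppose that a positive mass of types pay zero. By monotonicity of choices, all types near $\underline\theta$ choose the highest free quality $x$. By (a), $T^*(x_0)\ge\rho>0$, so $x<x_0$.

For regular $\theta$ near $\underline\theta$, we then have $q_{\Lambda(\theta)}(\theta)=x<q_{\lambda_0}(\theta)$. Hence $\Lambda(\theta)<\lambda_0$, and so $\theta_{\lambda_0}\le\theta$. Letting $\theta\downarrow\underline\theta$ gives $\theta_{\lambda_0}\le\underline\theta$. Since $U^{\rm LF}-U_{\lambda_0}$ is nondecreasing on $[0,\underline\theta]$, it is maximized at $\underline\theta$. Therefore
$$\underline\theta v(x)=U^*(\underline\theta)=U^{\rm LF}(\underline\theta)<\underline\theta v(q^{\rm LF}(\underline\theta)).$$
So $U^*$ starts at $U^{\rm LF}(\underline\theta)$ with a strictly smaller slope than $U^{\rm LF}$. This violates (IR). ∎

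### B.4 Proof of Proposition 3

Rescaling $(\omega,\alpha)$ only rescales $\lambda$, so assume that $\alpha=\tilde\alpha=1$. Then
$$\Delta(s):=\tilde b(s,y)-b(s,y)=\int[\tilde\omega(\theta)-\omega(\theta)](\theta-s)_+\,dF(\theta)$$
is convex, differentiable, and nonincreasing. Fix $q$ and $\lambda\ge0$. Put $\sigma=\tilde s_\lambda(q)$ and $\kappa=\lambda-\Delta'(\sigma)\ge0$. Then
$$b(s,y)-\kappa s=\big[\tilde b(s,y)-\lambda s\big]-h(s),\qquad h(s):=\Delta(s)-\Delta'(\sigma)s.$$
The function $h$ is nonincreasing below $\sigma$ and nondecreasing above it.

For $z\ge q$, we have $\tilde s_\lambda(z)\ge\sigma$. Any larger feasible cutoff strictly lowers $\tilde b-\lambda s$ and weakly raises $h$. Hence $s_\kappa(z)\le\tilde s_\lambda(z)$.

For $z\le q$, we have $\tilde s_\lambda(z)\le\sigma$. Any smaller cutoff weakly lowers $\tilde b-\lambda s$ and weakly raises $h$. Since $s_\kappa(z)$ is the largest maximizer, $s_\kappa(z)\ge\tilde s_\lambda(z)$.

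It follows that $\int_x^qs_\kappa\,dv\ge\int_x^q\tilde s_\lambda\,dv$ for every $x\in[0,A]$. By (1),
$$T^*(q)\ge\min_{x\in[0,A]}\Big[P(x)+\int_x^q\tilde s_\lambda\,dv\Big].$$
Taking the supremum over $\lambda$ gives $T^*(q)\ge\tilde T^*(q)$. ∎

### B.5 Proof of Proposition 4

Necessity follows from Theorem 1, because (TU) only shrinks the feasible set.

For sufficiency, use the discount on $[q^{\rm LF}(a),q^{\rm LF}(a')]$ from Appendix A.2. Only (TU) needs checking. Types who decline, and types $\theta\le a'$ who accept, receive at least $q^{\rm LF}(\theta)\ge D(\bar c,\theta)$. A type $\theta>a'$ who accepts receives $D(c,a')$, which is at least $D(\bar c,\theta)$ whenever $\theta\le a'\bar c/c$.

Before the discount, such a type loses
$$U^{\rm LF}(\theta)-\big[\theta v(q^{\rm LF}(a'))-c\,q^{\rm LF}(a')\big]$$
by accepting. This loss is positive and increasing for $\theta>a'$. For small $\varepsilon$, therefore, no type above $a'\bar c/c$ accepts, and (TU) holds. ∎
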